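# A Product Law for DES-LOC: Sharp Synchronization Budgets for Desynced Adaptive Optimizers

Claude

*Autonomous unpublished manuscript*

## Abstract

DES-LOC (Iacob et al., 2025) averages the parameters, first momenta and second momenta of local optimizers on three separate schedules. Its main theorem covers SGD with momentum (SGDM) and ranks parameter averaging as the most important. We prove a sharper bound that also covers Adam on heterogeneous non-convex problems with only bounded variance. The cost of infrequent communication is governed by one product of staleness factors, $\theta_u(\theta_x+\theta_v)$. A lower bound, valid for every placement of the synchronizations, shows that this product cannot be improved. For tuned SGDM in the low-communication regime, $R_x$ parameter and $R_u$ momentum synchronizations reach accuracy $\varepsilon$ exactly when $R_x\max\{R_u,\varepsilon^{-2}\}\gtrsim\varepsilon^{-5}$. For Adam with fixed $\beta_2$, the ranking reverses. Order $\varepsilon^{-3}$ first-momentum synchronizations are necessary, and they suffice together with order $\varepsilon^{-2}$ for the parameters and none for the second momentum.

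## 1 Introduction

A local optimizer with internal state must decide which states to communicate. Local Adam [3] averages all of them together. DES-LOC [1] gives the parameters $x$, the first momentum $u$ and the second momentum $v$ their own periods $K_x,K_u,K_v$.

Theorem 1 of [1] treats SGDM with synchronization probabilities $p_x=1/K_x$ and $p_u=1/K_u$. In the notation below, its proof bounds the average squared gradient norm by a constant times

$$
\frac{\Delta}{\gamma T}+\frac{\gamma L\sigma^2}{M}+\gamma^2L^2\psi\,(G^2+\sigma^2),
\qquad
\psi=\frac{4(1-p_x)}{p_x^2}\cdot\frac{(1-\beta)(1-p_u)}{1-(1-p_u)\beta}. \tag{1}
$$

The later multi-momentum analysis [2] has the same dependence. Neither theorem comes with a lower bound. The Adam results of [1] need either bounded gradients and AMSGrad, or homogeneous data, clipping and weak convexity. This leaves a basic question open:

> *How do the three synchronization periods interact, and how often must each state be averaged?*

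**Contributions:**

1. **A sharper rate.** For SGDM we multiply the last term of (1) by $\min\{1,(1-\beta)K_u\}$. We also divide its noise part by at least $K_x$.
2. **Weaker assumptions.** The same theorem covers Adam without clipping, AMSGrad or bounded gradients. For SGDM with tuned momentum, it removes the bounded heterogeneity assumption.
3. **A lower bound for all schedules.** The heterogeneity term is attained even if the synchronizations are staggered, irregular or chosen adaptively.
4. **Sharp budgets.** We determine the exchange rate between parameter and momentum averaging. We also show that, in the worst case, Adam with fixed $\beta_2$ needs its first momentum averaged most often.

## 2 Staleness in Desynced Optimizers

### 2.1 DES-LOC Algorithm

Let $\mathbb E_m$ denote the mean over $M$ workers. Dropping a worker index means taking this mean, so $x_t=\mathbb E_m[x_t^m]$. Fix $\beta,\beta_2\in[0,1)$ and put $\alpha=1-\beta$.

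> **Algorithm 1.** Start from $x_0^m=x_0$ and $u_{-1}^m=v_{-1}^m=0$. At step $t=0,\dots,T-1$, worker $m$ draws a stochastic gradient $g_t^m$ at $x_t^m$ and computes:
>
> 1. $u_t^m=\beta u_{t-1}^m+\alpha g_t^m$, replaced by its mean if $t$ is a $u$-sync;
> 2. $v_t^m=\beta_2v_{t-1}^m+(1-\beta_2)\,g_t^m\odot g_t^m$, replaced by its mean if $t$ is a $v$-sync;
> 3. $x_{t+1}^m=x_t^m-\gamma P_t^mu_t^m$, replaced by its mean if $t$ is an $x$-sync.

SGDM has $P_t^m=I$. Adam with stability constant $\lambda>0$ and learning rate $\gamma\lambda$ has $P_t^m=\operatorname{diag}(1+v_t^m/\lambda^2)^{-1/2}$. The order of updates is the one analyzed in Theorem 1 of [1].

A deterministic schedule has *period* $K$ if every $K$ consecutive steps contain a sync. The three schedules need not be aligned. The $x$- and $u$-schedules may instead be Bernoulli with probability $1/K$, with coins independent of each other and of the samples. A state that is never averaged is treated as having period $T$, since a sync in the last step does not change $x_0,\dots,x_{T-1}$.

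### 2.2 Three Staleness Factors

Let $\rho\in(0,\infty]$ be an almost sure bound on $\|g_t^m\|_\infty$. The value $\rho=\infty$ is allowed. Put $\chi=\rho^2/\lambda^2$ for Adam and $\chi=0$ for SGDM, and let $\kappa=\sqrt{1+\chi}$. We use the convention $0\cdot\infty=0$.

With $q_j=\sqrt{1-1/K_j}$ and $\tau=\min\{K_u,1/\alpha\}$, define

$$
\theta_x=q_x\gamma LK_x,\qquad
\theta_u=q_u\alpha\tau,\qquad
\theta_v=\min\{1,\chi(1-\beta_2^{K_v-1})\},\qquad
\boxed{\varphi=\theta_u(\theta_x+\theta_v)}.
$$

Here $L$ is the smoothness constant. Each factor vanishes if its state is averaged at every step, and $\theta_u,\theta_v\le1$.

> **Why a product?** Differences between the workers' gradients first appear in $u$, damped by $\theta_u$. They then bias the mean update in two ways. They accumulate in the parameters, which costs $\theta_x$. They also correlate with differences between the preconditioners, which costs $\theta_v$.

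## 3 Convergence Guarantees for DES-LOC

We minimize $f=\mathbb E_m[f_m]$ over $\mathbb R^d$ under the assumptions of [1, Theorem 1].

**Assumption 1 (Smoothness).** Each $f_m$ is $L$-smooth, $f\ge f^*$, and $f(x_0)-f^*\le\Delta$.

**Assumption 2 (Noise).** Given the past, the errors $\xi_t^m=g_t^m-\nabla f_m(x_t^m)$ are independent across workers, have mean zero, and have second moment at most $\sigma^2$.

**Assumption 3 (Heterogeneity).** For some $B\ge1$ and all $x$, $\ \mathbb E_m\|\nabla f_m(x)\|^2\le G^2+B^2\|\nabla f(x)\|^2$.

Write $\zeta(x)^2=\mathbb E_m\|\nabla f_m(x)-\nabla f(x)\|^2$ and

$$
\mathrm{Err}=\frac1T\sum_{t<T}\mathbb E\|\nabla f(x_t)\|^2,\qquad
\mathrm{Err}_P=\frac1T\sum_{t<T}\mathbb E\|P_t^{1/2}\nabla f(x_t)\|^2 .
$$

Then $\mathrm{Err}\le\kappa\,\mathrm{Err}_P$, with equality for SGDM. Unless stated otherwise, $\lesssim$ hides absolute constants.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and suppose*

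$$
\gamma L\le\frac{\alpha}{128},\qquad \theta_x(\theta_u+\theta_v)\le\frac1{128}. \tag{2}
$$

*Let $\bar\tau=\max\{\tau,K_x\}$ for SGDM and $\bar\tau=\tau$ for Adam. Define*

$$
\mathcal B(w,Z)=\frac{\Delta}{\gamma T}+(\gamma L+w^2\alpha)\frac{\sigma^2}{M}+\varphi^2\Big(Z^2+\frac{\sigma^2}{\bar\tau}\Big),
\qquad
\omega=\min\Big\{1,\ \theta_v(1+\theta_x)+\frac{\chi(1-\beta_2)}{\alpha}\Big\}.
$$

*There is an absolute constant $c>0$ such that:*

- *(a) under Assumption 3, if $\kappa(B^2-1)\varphi^2\le c$, then $\mathrm{Err}_P\lesssim\mathcal B(\omega,G)$;*
- *(b) under Assumption 3, if $\gamma LT(B^2-1)\varphi^2\le c$, then $\mathrm{Err}_P\lesssim\mathcal B(1,G)$;*
- *(c) without Assumption 3, if $\gamma LT\varphi\le c$, then $\mathrm{Err}_P\lesssim\mathcal B(1,\zeta(x_0))$.*

For SGDM we have $\omega=\theta_v=0$. Since $1-(1-p_u)\beta\le2/\tau$,

$$
\varphi^2\le\min\{1,(1-\beta)K_u\}\cdot\gamma^2L^2\psi .
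$$

Up to absolute constants, part (a) therefore admits every step size admitted in [1], and its bound is never larger than (1). Momentum averaging enters through $\theta_u^2$, where (1) has only the first power.

The next corollary gives three regimes that (1) does not cover.

**Corollary 2.** *Let Assumptions 1 and 2 hold with $\sigma,\Delta>0$. Fix $K_x$, and set $\gamma=\sqrt{M\Delta/(L\sigma^2T)}$ and $\mathcal R=\sqrt{L\Delta\sigma^2/(MT)}$. The following hold for large $T$, where $O(\cdot)$ may depend on the fixed quantities.*

- *(i) **SGDM without Assumption 3.** If $K_u$ is fixed and $\alpha=128\gamma L$, then $\mathrm{Err}\lesssim\mathcal R+O(T^{-2})$.*
- *(ii) **Adam with any $\beta_2$, any $K_v$ and unbounded gradients.** Under Assumption 3, if $K_u$ is fixed and $\alpha=128\gamma L$, then $\mathrm{Err}_P\lesssim\mathcal R+O(T^{-1})$ and*
$$
\Big(\frac1T\sum_{t<T}\mathbb E\|\nabla f(x_t)\|\Big)^2\lesssim\Big(1+\frac{\sigma+G+B\sqrt{L\Delta}}{\lambda}\Big)\mathcal R .
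$$
- *(iii) **Adam with any fixed $\beta$ and any $K_u$.** Under Assumption 3, if $\rho<\infty$, $K_v$ is fixed and $1-\beta_2=O(T^{-1/2})$, then $\mathrm{Err}\lesssim\kappa\mathcal R+O(T^{-1})$.*

Thus either momentum of Adam may stay local forever, provided the other decays slowly and is averaged.

For the lower bound, a schedule has *budget* $(R_x,R_u,R_v)$ if it averages each state $j$ at most $R_j$ times, at arbitrary steps.

**Theorem 3.** *Let $3\mid M$, let $L,\Delta,G,\gamma>0$, and let $1\le R_j\le T/256$ for each $j$. Put*

$$
\hat\theta_x=\frac{\gamma LT}{R_x},\qquad
\hat\theta_u=\min\Big\{1,\frac{\alpha T}{R_u}\Big\},\qquad
\hat\theta_v=\frac{\min\{\rho,\lambda,G\}^2}{\lambda^2}\min\Big\{1,\frac{(1-\beta_2)T}{R_v}\Big\},
$$

*with $\hat\theta_v=0$ for SGDM. There is a noiseless convex instance satisfying Assumptions 1–3 with $B=1$, and the gradient bound $\rho$ in the case of Adam, on which every schedule with this budget has*

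$$
\mathrm{Err}\gtrsim\min\Big\{L\Delta,\ G^2,\ \frac{\Delta}{\gamma T}+\frac{L\Delta}{\alpha T}+\hat\theta_u^2(\hat\theta_x+\hat\theta_v)^2G^2\Big\}.
$$

Theorem 3 does not assume (2), so it applies to every constant step size and momentum parameter. The instance is fixed before the schedule, so adaptive schedules are included.

## 4 Evaluation of Synchronization Budgets

### 4.1 One Inequality Describes the Budgets

Take $B=1$, $\chi<\infty$, $3\mid M$ and $0<\varepsilon\le\min\{G,\sqrt{L\Delta}\}$. For integer periods $256\le K_j\le T$, put

$$
R_j=\frac{T}{K_j},\qquad N=\frac{L\Delta}{\varepsilon^2},\qquad
\Phi=\min\Big\{1,\frac N{R_u}\Big\}\Big(\frac N{R_x}+\theta_v\Big).
$$

**Corollary 4.** *The following hold with absolute constants for SGDM, and with constants depending only on $\rho/\min\{\rho,\lambda,G\}$ for Adam.*

- *(i) Suppose $\Phi G\le\varepsilon$, $R_x\ge N\theta_v$, and*
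$$T\ge N+\frac{N\sigma^2}{M\varepsilon^2}+\frac{\sigma^2}{G^2}\max\{N,R_u\}.$$
*Then periodic averaging with $\alpha=N/T$ and $\gamma=\alpha/(256L)$ gives $\mathrm{Err}\lesssim\varepsilon^2$.*
- *(ii) Suppose $\Phi G\ge\varepsilon$. Then for every $\gamma$ and $\beta$ there is an instance on which every schedule with this budget has $\mathrm{Err}\gtrsim\varepsilon^2$.*

*Proof.* For (i), we have $\theta_x\le N/(256R_x)$ and $\theta_u\le\min\{1,N/R_u\}$. Hence $\varphi\le\Phi\le1$ and (2) holds. Also $\tau=T/\max\{N,R_u\}\ge\sigma^2/G^2$. Every term in Theorem 1(a) is therefore $O(\varepsilon^2)$.

For (ii), if $\gamma LT<N$ or $\alpha T<N$, one of the first two summands in Theorem 3 exceeds $\varepsilon^2$. Otherwise $\hat\theta_x\ge N/R_x$ and $\hat\theta_u\ge\min\{1,N/R_u\}$. For Adam, also $\hat\theta_v\ge\theta_v\min\{\rho,\lambda,G\}^2/\rho^2$. So the last summand is $\gtrsim\Phi^2G^2$. ∎

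In the next two subsections, $\varepsilon\to0$ with the problem constants fixed and $T$ a sufficiently large multiple of $\varepsilon^{-4}$.

### 4.2 Parameter and Momentum Syncs Trade Off Through Their Product

For SGDM, the condition $\Phi G\le\varepsilon$ reads

$$
R_x\max\{R_u,N\}\ge N^2G/\varepsilon .
$$

The bound (1) requires $\gamma L\lesssim\alpha$. Even with the best $\gamma$ and $\beta$, it certifies accuracy $\varepsilon$ only if $R_x^2\max\{R_u,N\}\gtrsim N^3G^2/\varepsilon^2$.

| Momentum syncs $R_u$ | Parameter syncs required by (1) | Necessary and sufficient |
|---|---|---|
| at most $\varepsilon^{-2}$ | $\varepsilon^{-3}$ | $\varepsilon^{-3}$ |
| $\varepsilon^{-3}$ | $\varepsilon^{-5/2}$ | $\varepsilon^{-2}$ |
| $\varepsilon^{-4}$ | $\varepsilon^{-2}$ | $\varepsilon^{-1}$ |

> **Takeaway:** Fewer than $N$ momentum syncs do not improve the worst-case order. Beyond that point, doubling them halves the number of parameter syncs required.

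### 4.3 Adam Needs Its First Momentum Synced Most Often

For fixed $\beta_2$, we have $\theta_v\ge\min\{1,\chi(1-\beta_2)\}>0$. Corollary 4(ii) then forces $R_u\gtrsim\varepsilon^{-3}$, whatever the other two budgets are. By part (i), $R_u\asymp\varepsilon^{-3}$ suffices with $R_x\asymp\varepsilon^{-2}$ and no averaging of $v$.

For a general $\theta_v$, the smallest sufficient total is

$$
R_x+R_u\asymp N\Big(\sqrt{G/\varepsilon}+\theta_vG/\varepsilon\Big).
$$

To see this, suppose $\Phi G\le\varepsilon$.

- If $R_u\ge N$, then $R_xR_u\ge N^2G/\varepsilon$ and $R_u\ge N\theta_vG/\varepsilon$.
- If $R_u<N$, then $R_x\ge NG/\varepsilon$.

Both cases give the lower estimate. It is attained by $R_u=2N\max\{\sqrt{G/\varepsilon},\theta_vG/\varepsilon\}$ and $R_x=2N^2G/(\varepsilon R_u)\ge N$.

This is consistent with the experiments of [1]. There, first-momentum averaging helps only when its period is near the momentum half-life. For longer periods, $\theta_u\approx1$.

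> **Takeaway:** The first momentum is the only state whose synchronization reduces both sources of heterogeneity bias.

## 5 Related Work and Limitations

**Local updates with momentum.** The closest results are [1, 2], which build on the single-period analysis of [4]. Treating noise and heterogeneity separately in the drift follows the Local SGD analysis of [5]. Piecewise quadratic lower bounds for Local SGD appear in [6]. Cheng et al. [7] remove bounded heterogeneity using a global momentum that is frozen during local steps, which is a different algorithm.

**Adam with slow momentum.** We view $u_t$ as an estimator of $\nabla f(x_t)$ that tolerates arbitrary bounded preconditioners. This idea is taken from Guo et al. [8].

**Local preconditioners.** Chen, Li and Li [9] gave a three-worker example in which unshared second momenta cause divergence; see also [10]. Our fourth hard instance is a quantitative relative of theirs. The coupling between preconditioner mismatch and heterogeneity is also identified in [11]. The remedies in [9, 11, 12] share preconditioner information or add a correction. Theorem 1 shows that averaging a slow first momentum is enough.

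**Limitations.**

- The lower bound concerns Algorithm 1 with constant hyperparameters. Minibatch SGD and the method of [7] need only $O(N)$ rounds.
- We match the heterogeneity term, but not the noise term $\varphi^2\sigma^2/\bar\tau$.
- We do not show that $R_x\ge N\theta_v$ is necessary. This condition is void for SGDM and changes the total budget by at most a constant factor.
- The constants for Adam deteriorate as $\lambda\to0$.
- ADOPT normalizes before forming its momentum and is not covered. We report no experiments.

## 6 Conclusion

The three periods of DES-LOC act on heterogeneous data through the product $\theta_u(\theta_x+\theta_v)$. This sharpens the SGDM guarantee of [1] and extends it to Adam under the same assumptions. In the low-communication regime, no rearrangement of the synchronizations improves the product.

# Appendix

## A Convergence Analysis of DES-LOC (Theorem 1)

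For a family $y=(y^m)$, put $|y|^2=\mathbb E_m\|y^m\|^2$. For a single vector, put $|y|=\|y\|$. For a random sequence of either kind, let
$$\|y\|_T^2=\frac1T\sum_{t<T}\mathbb E|y_t|^2.$$
All such norms below are finite, because gradients grow at most linearly and $0\prec P_t^m\preceq I$.

**Step 1 (averaged dynamics).** Define
$$
\nabla_t=\nabla f(x_t),\qquad e_t^m=x_t^m-x_t,\qquad w_t^m=u_t^m-u_t,\qquad d_t=\mathbb E_m[P_t^mu_t^m].
$$
The symbols $e_t,w_t$ denote these centered families. Syncs preserve means, so
$$
x_{t+1}=x_t-\gamma d_t,\qquad u_t=\beta u_{t-1}+\alpha g_t,\qquad
d_t=P_tu_t+h_t,\quad h_t=\mathbb E_m[(P_t^m-P_t)w_t^m].
$$
We track the scalars
$$
A=\|P^{1/2}\nabla\|_T,\quad U=\|P^{1/2}u\|_T,\quad D=\|P^{-1/2}d\|_T,\quad W=\|w\|_T,\quad Y=L\|e\|_T,\quad Z=\|\zeta(x)\|_T .
$$
Note that $A^2=\mathrm{Err}_P$ and $\|d\|_T\le D$. We also write
$$
V^2=\frac{\Delta}{\gamma T},\qquad S^2=\frac{\alpha\sigma^2}{M},\qquad \mu=\frac{\gamma L}{\alpha},\qquad H=Z+\frac{\sigma}{\sqrt{\bar\tau}} .
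$$

Lemma 5 and Cauchy–Schwarz give $\langle y,h_t\rangle\le\theta_v\|P_t^{1/2}y\|\,|w_t|$ for every $y$. Hence
$$
\|P^{-1/2}h\|_T\le\theta_vW,\qquad D\le U+\theta_vW. \tag{3}
$$

**Step 2 (the momentum tracks the gradient).** Let $n_{-1}=0$ and $n_t=\beta n_{t-1}+\alpha\xi_t$. Orthogonality of the noise gives
$$\mathbb E\|n_t\|^2\le\frac{\alpha^2\sigma^2}{(1-\beta^2)M}\le S^2.$$

Put $r_t=u_t-n_t-\nabla_t$ and $b_t=\mathbb E_m\nabla f_m(x_t^m)-\nabla_t$, so that $\|b_t\|\le L|e_t|$. Then $r_0=-\beta\nabla_0$, and for $t\ge1$,
$$
r_t=\beta r_{t-1}-\beta(\nabla_t-\nabla_{t-1})+\alpha b_t .
$$
Convolution with $(\beta^i)_{i\ge0}$ has norm at most $1/\alpha$. Using $\|\nabla_t-\nabla_{t-1}\|\le\gamma L\|d_{t-1}\|$ and $\|\nabla_0\|^2\le2L\Delta$, we obtain
$$
\|r\|_T\le\sqrt{\frac{2L\Delta}{\alpha T}}+\mu D+Y\le V+\mu D+Y .
$$

Let $\Lambda=\|r\|_T+\theta_vW$. Since $u=\nabla+r+n$, (3) shows that both $U$ and $D$ are at most $A+\Lambda+S$. Put
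$$J=V+24\varphi H,\qquad \nu=\mu+12\theta_x\theta_v\le\tfrac18 .$$
Lemma 7 gives $\Lambda\le J+\nu(A+\Lambda+S)$. Therefore
$$
\Lambda\le\tfrac17A+2J+2\nu S,\qquad \max\{U^2,D^2\}\le4A^2+12J^2+5S^2 . \tag{4}
$$

**Step 3 (correlation with the noise).** Let $\omega_0=\min\{1,\theta_v+\chi(1-\beta_2)/\alpha\}$. We claim
$$
\frac1T\sum_{t<T}\big|\mathbb E\langle P_t\nabla_t,n_t\rangle\big|\le(\omega_0A+\mu D)S . \tag{5}
$$
If $\omega_0=1$, this follows from Cauchy–Schwarz.

Otherwise, take $Q_t$ from Lemma 5 and put $s_t=\mathbb E\langle Q_t\nabla_t,n_t\rangle$, with $s_{-1}=0$. The vector $Q_{t-1}\nabla_t$ is determined before the samples of step $t$ are drawn. Hence
$$
s_t=\beta s_{t-1}+\mathbb E\langle(Q_t-Q_{t-1})\nabla_t,n_t\rangle+\beta\,\mathbb E\langle Q_{t-1}(\nabla_t-\nabla_{t-1}),n_{t-1}\rangle ,
$$
where the last term is absent for $t=0$. Summing absolute values and applying Lemma 5,
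$$
\frac\alpha T\sum_{t<T}|s_t|\le\big(\chi(1-\beta_2)A+\gamma LD\big)S .
$$
Replacing $Q_t$ by $P_t$ in $\frac1T\sum_t|s_t|$ costs at most $\theta_vAS$, again by Lemma 5. This proves (5).

**Step 4 (descent).** By smoothness,
$$
f(x_{t+1})\le f(x_t)-\gamma\langle\nabla_t,d_t\rangle+\tfrac12\gamma^2L\|d_t\|^2 . \tag{6}
$$
Substitute $d_t=P_t(\nabla_t+r_t+n_t)+h_t$ in the inner product, take expectations, and sum over $t$. With (3), (5) and $\gamma L\le\mu$, this gives
$$
A^2\le V^2+A\Lambda+(\omega_0A+\mu D)S+\tfrac12\mu D^2 .
$$
Now use (4) and $DS\le(D^2+S^2)/2$:
$$
A^2\le V^2+\big(\tfrac17+4\mu\big)A^2+A\big(2J+(2\nu+\omega_0)S\big)+12\mu J^2+6\mu S^2 .
$$
Since $\mu\le1/128$, Young's inequality yields
$$A^2\lesssim J^2+(\mu+\omega_0^2+\theta_x^2\theta_v^2)S^2.$$
Here $\mu S^2=\gamma L\sigma^2/M$, and both $\omega_0$ and $\theta_x\theta_v$ are at most $\omega$. Together with (4) and Lemma 7, we conclude
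$$
A^2\lesssim\mathcal B(\omega,Z),\qquad V^2+A^2+D^2+Y^2\lesssim\mathcal B(1,Z). \tag{7}
$$

**Step 5 (heterogeneity).** In each case we bound $Z$ and absorb the excess into the left side of (7), taking $c$ small.

(a) Assumption 3 gives
$$Z^2\le G^2+(B^2-1)\|\nabla\|_T^2\le G^2+\kappa(B^2-1)A^2.$$
So $\varphi^2Z^2\le\varphi^2G^2+cA^2$.

(b) Summing (6) up to any $t\le T$ gives $\mathbb Ef(x_t)-f^*\le\Delta+\gamma T(AD+D^2/2)$. Since $\|\nabla f\|^2\le2L(f-f^*)$,
$$
\|\nabla\|_T^2\le2\gamma LT\,(V^2+A^2+D^2). \tag{8}
$$
So $\varphi^2Z^2\le\varphi^2G^2+2c(V^2+A^2+D^2)$.

(c) The function $\zeta$ is $L$-Lipschitz, because centering a family does not increase $|\cdot|$. Also $(\mathbb E\|x_t-x_0\|^2)^{1/2}\le\gamma TD$. Thus $Z\le\zeta(x_0)+\gamma LTD$, and $\varphi^2Z^2\le2\varphi^2\zeta(x_0)^2+2c^2D^2$. ∎

### A.1 Proof of Corollary 2

In all three cases $V^2=\gamma L\sigma^2/M=\mathcal R$, $\theta_x=O(T^{-1/2})$ and $\gamma LT=O(T^{1/2})$. So (2) holds for large $T$.

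For (i), $\varphi=O(T^{-1})$, and Theorem 1(c) applies.

For (iii), the quantities $\theta_v,\omega,\varphi$ are all $O(T^{-1/2})$, and Theorem 1(a) applies.

For (ii), $\varphi=O(T^{-1/2})$, and Theorem 1(b) gives the bound on $\mathrm{Err}_P$. Its proof also gives $A^2+D^2+Y^2\lesssim\mathcal R$ for large $T$. By (8), $\|\nabla\|_T^2\lesssim L\Delta$. Therefore
$$
\Gamma:=\|(g^m)_m\|_T\le\sigma+Y+Z+\|\nabla\|_T\lesssim\sigma+G+B\sqrt{L\Delta}.
$$
Lemma 5 gives $\|P_t^{-1}\|\le(1+\|v_t\|_1/\lambda^2)^{1/2}$, and unrolling $v_t$ gives $\frac1T\sum_t\mathbb E\|v_t\|_1\le\Gamma^2$. By Cauchy–Schwarz and Jensen,
$$
\Big(\frac1T\sum_t\mathbb E\|\nabla_t\|\Big)^2\le A^2\cdot\frac1T\sum_t\mathbb E\|P_t^{-1}\|\le A^2\sqrt{1+\Gamma^2/\lambda^2}. \qquad ∎
$$

### A.2 Key Lemmas

**Lemma 5.** *Let $Q_t=\operatorname{diag}(1+v_t/\lambda^2)^{-1/2}$ for Adam and $Q_t=I$ for SGDM. For every $y$,*
$$
\mathbb E_m\|(P_t^m-P_t)y\|^2\le\theta_v^2\|P_t^{1/2}y\|^2 .
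$$
*Entrywise on the diagonal, $0\le P_t-Q_t\le\theta_vP_t$ and $|Q_t-Q_{t-1}|\le\chi(1-\beta_2)P_t$.*

*Proof.* The claims are trivial for SGDM. For Adam, fix a coordinate and let $P_-\le P_+\le1$ be the extreme values of $P_t^m$ over the workers.

We first show $P_-\ge(1-\theta_v)P_+$. This is clear if $\theta_v=1$ or $K_v=1$. Otherwise, at most $K_v-1$ updates have occurred since the second momenta last agreed. They therefore differ by at most $\rho^2(1-\beta_2^{K_v-1})=\theta_v\lambda^2$. So $P_-/P_+\ge(P_-/P_+)^2\ge1-\theta_v$.

It follows that $P_+-P_t\le\theta_v$ and $P_t-P_-\le\theta_vP_t$. Averaging $(P_+-P_t^m)(P_t^m-P_-)\ge0$ over $m$ bounds the variance of $P_t^m$ by $(P_+-P_t)(P_t-P_-)\le\theta_v^2P_t$. This is the first claim.

The map $v\mapsto(1+v/\lambda^2)^{-1/2}$ is convex and decreasing. So $P_-\le Q_t\le P_t$, which gives the second claim.

Finally, $|v_t-v_{t-1}|\le(1-\beta_2)\rho^2$. Hence $|Q_{t-1}/Q_t-1|\le|v_t-v_{t-1}|/\lambda^2\le\chi(1-\beta_2)$, and $Q_t\le P_t$ gives the third claim. ∎

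Let $\mathbf 1_j(s,t)$ indicate that none of the steps $s,\dots,t$ is a $j$-sync. Define lower triangular $T\times T$ matrices by
$$
\mathsf U_{t,s}=\alpha\beta^{t-s}\sqrt{\mathbb E\mathbf 1_u(s,t)}\quad(s\le t),\qquad
\mathsf X_{t,s}=\sqrt{\mathbb E\mathbf 1_x(s,t-1)}\quad(s<t).
$$

**Lemma 6.** *The spectral norms satisfy $\|\mathsf U\|\le2\theta_u$ and $\|\mathsf X\|\le2q_xK_x$. For each $t$,*
$$\sum_s\mathsf U_{t,s}^2\le2\theta_u^2/\tau,\qquad \sum_s\mathsf X_{t,s}^2\le q_x^2K_x.$$

*Proof.* By the Schur test, a common bound on the row and column sums bounds the spectral norm.

For a Bernoulli schedule, $\sqrt{\mathbb E\mathbf 1_j(s,t)}=q_j^{t-s+1}$ and $1-q_j\ge1/(2K_j)$. The row and column sums of $\mathsf U$ and $\mathsf X$ are at most
$$
\frac{\alpha q_u}{1-\beta q_u}\le2\theta_u,\qquad \frac{q_x}{1-q_x}\le2q_xK_x .
$$
The sums of squares are at most
$$
\frac{\alpha^2q_u^2}{1-\beta^2q_u^2}\le\frac{\theta_u^2}{\tau},\qquad \frac{q_x^2}{1-q_x^2}=q_x^2K_x .
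$$

For a deterministic schedule, each row and column has at most $K_j-1=q_j^2K_j$ nonzero entries. This settles $\mathsf X$, and also $\mathsf U$ when $K_u=1$. When $K_u\ge2$, we have $q_u^2\ge1/2$. The sums for $\mathsf U$ are then at most $\alpha\tau\le2\theta_u$, and the sums of squares are at most $\alpha^2\tau\le2\theta_u^2/\tau$. ∎

**Lemma 7.** *Under (2), $\ Y+\theta_vW\le24\varphi H+12\theta_x\theta_vU$.*

*Proof.* Let $\delta_t$ and $\tilde\xi_t$ be the centered versions of the families $(\nabla f_m(x_t^m))_m$ and $(\xi_t^m)_m$. Then $|\delta_t|\le\zeta(x_t)+L|e_t|$ and $\mathbb E|\tilde\xi_t|^2\le\sigma^2$. Unrolling the algorithm gives
$$
w_t=\sum_{s\le t}\alpha\beta^{t-s}\mathbf 1_u(s,t)(\delta_s+\tilde\xi_s),\qquad
e_t^m=-\gamma\sum_{s<t}\mathbf 1_x(s,t-1)(P_s^mu_s^m-d_s).
$$

*Momentum drift.* The family $\delta_s$ is independent of the $u$-coins at steps $s$ and later. By Minkowski's inequality, the $\delta$-part of $w_t$ has root mean square at most $\sum_s\mathsf U_{t,s}(\mathbb E|\delta_s|^2)^{1/2}$.

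Conditionally on the whole schedule, the $\tilde\xi_s$ are martingale differences. So the noise part of $w_t$ has mean square at most $\sigma^2\sum_s\mathsf U_{t,s}^2$. With $H_0=Z+\sigma/\sqrt\tau$, Lemma 6 gives
$$
W\le2\theta_u(H_0+Y). \tag{9}
$$

*Parameter drift.* Write
$$
P_s^mu_s^m-d_s=(P_s^m-P_s)u_s+\big(P_s^mw_s^m-\mathbb E_m[P_s^mw_s^m]\big).
$$
By Lemma 5, this family has norm at most $\theta_v\|P_s^{1/2}u_s\|+|w_s|$. It is independent of the $x$-coins at steps $s$ and later. Minkowski's inequality and Lemma 6 then give $Y\le2\theta_x(\theta_vU+W)$.

Insert (9) and use $4\theta_x\theta_u\le1/2$ to get
$$
Y\le8\theta_x\theta_uH_0+4\theta_x\theta_vU .
$$
By (9), also $\theta_vW\le2\theta_u\theta_vH_0+2Y$. Adding the two bounds proves the lemma with $H_0$ in place of $H$. This settles Adam, and SGDM when $\tau\ge K_x$.

*SGDM with $K_x>\tau$.* Here $P_s^mu_s^m-d_s=w_s^m$. The noise part of $e_t$ is $-\gamma\sum_sk_{t,s}\tilde\xi_s$, where
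$$
k_{t,s}=\sum_{i=s}^{t-1}\mathbf 1_x(i,t-1)\,\alpha\beta^{i-s}\mathbf 1_u(s,i).
$$
The two schedules are independent, so $(\mathbb Ek_{t,s}^2)^{1/2}\le(\mathsf X\mathsf U)_{t,s}$. By Lemma 6, each row of $\mathsf X\mathsf U$ has squared norm at most $4\theta_u^2q_x^2K_x$. Using orthogonality for this part, and treating the $\delta$-part as before,
$$
Y\le4\theta_x\theta_u(Z+Y)+2\theta_x\theta_u\sigma/\sqrt{K_x}.
$$
Hence $Y\le8\varphi H$. Since $\theta_v=0$, the lemma follows. ∎

## B Derivation of the Lower Bound (Theorem 3)

Consider the four quantities
$$
\frac{\Delta}{\gamma T},\qquad \frac{L\Delta}{\alpha T},\qquad \hat\theta_u^2\hat\theta_x^2G^2,\qquad \hat\theta_u^2\hat\theta_v^2G^2 .
$$
For each one, we build an instance whose error is at least a constant times the minimum of that quantity, $L\Delta$ and $G^2$. Choosing the instance for the largest quantity proves the theorem.

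Let $\phi_a$ be the Huber function with $\phi_a(0)=0$ and $\phi_a'(x)=\max\{-a,\min\{Lx,a\}\}$.

**Step 1 (from SGDM to Adam).** Given a scalar instance $(f_m,x_0)$, consider the losses $\frac1n\sum_{i=1}^nf_m(\sqrt n\,x_i)$ on $\mathbb R^n$, started at $x_0\mathbf 1/\sqrt n$. This preserves $L$, $\Delta$ and $G$, and divides the gradient coordinates by $\sqrt n$.

Under Adam, each $\sqrt n\,x_i$ follows scalar Adam with the same $\gamma$ and stability constant $\lambda_n=\lambda\sqrt n$. The value of $\mathrm{Err}$ equals that of this scalar run.

As $n\to\infty$, the scalar run converges to the SGDM run. The convergence is uniform over schedules, since there are finitely many. So every SGDM bound on a scalar instance with bounded gradients transfers to Adam for large $n$. It loses at most a factor of two and respects the bound $\rho$. In Steps 2–4 it is therefore enough to treat SGDM.

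**Step 2 (small steps).** Take $f_m=\phi_a$ with $a^2=\min\{L\Delta,\Delta/(2\gamma T)\}$ and $x_0=a/L+\gamma Ta$. Then $f(x_0)=a^2/(2L)+\gamma Ta^2\le\Delta$. Each step has length at most $\gamma a$, so $x_t\ge a/L$ throughout. Thus $\mathrm{Err}=a^2$.

**Step 3 (slow momentum).** Take $f_m(x)=Lx^2/2$ and $x_0^2=2\Delta/L$. With $x_{-1}=x_0$,
$$
x_{t+1}=(1+\beta-\gamma\alpha L)x_t-\beta x_{t-1}.
$$
We claim that $\beta^t|x_0|\le|x_{2t}|+2|x_t|$ for all $t\ge0$.

If $\gamma\alpha L>2(1+\beta)$, then $|x_t|$ is nondecreasing by induction, and the claim holds.

Otherwise, the companion matrix $C$ of the recursion has determinant $\beta$ and both eigenvalues in the closed unit disc. The Cayley–Hamilton identity for $C^t$ gives
$$x_{2t}-\operatorname{tr}(C^t)x_t+\beta^tx_0=0.$$
The claim follows because $|\operatorname{tr}(C^t)|\le2$.

Squaring gives $\beta^{2t}x_0^2\le5(x_t^2+x_{2t}^2)$. Summing over $0\le t<T/2$,
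$$
\sum_{t<T}x_t^2\ge\frac{(1-\beta^T)\,x_0^2}{20\alpha}.
$$
Here and below we use $1-\beta^\ell\ge\frac12\min\{1,\alpha\ell\}$, and its analogue for $\beta_2$. It yields
$$\mathrm{Err}\ge\frac{L\Delta}{20}\min\Big\{1,\frac1{\alpha T}\Big\}.$$
Replacing the quadratic by $\phi_a$ with $a$ large leaves this trajectory unchanged and makes the gradients bounded.

**Step 4 (parameter drift).** Put $z=G/2$ and let $0<a\le z/4$. Give one third of the workers (group 1) the loss $\phi_a(x)+2zx$. Give the others (group 2) the loss $\phi_a(x)-zx$. Then $f=\phi_a$ and $\zeta^2=2z^2\le G^2$.

Superscripts now denote groups. At every step,
$$
g_t^1\in[\tfrac74z,\tfrac94z],\qquad g_t^2\in[-\tfrac54z,-\tfrac34z],\qquad |g_t|\le a. \tag{10}
$$

Regard step $-1$ as a sync of every state. Let $\mathrm{age}_j(t)$ be $t$ minus the last $j$-sync at or before $t$. Put
$$\ell_j=\Big\lfloor \frac{T}{256R_j}\Big\rfloor\ge \frac{T}{512R_j},$$
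and call $t$ *$j$-young* if $\mathrm{age}_j(t)<\ell_j$. At most $(R_j+1)\ell_j\le T/128$ steps are $j$-young. By (10),
$$
u_t^1-u_t^2\ge2z\big(1-\beta^{\mathrm{age}_u(t)}\big)\ge0. \tag{11}
$$

Choose
$$
a=\min\big\{z/4,\ \sqrt{L\Delta},\ \gamma L\ell_xz(1-\beta^{\ell_u})/6\big\},\qquad x_0=-a/L .
$$
Then $f(x_0)\le\Delta$. Suppose, for contradiction, that $|x_t|\ge a/L$ for at most $T/128$ steps. Call $t$ *bad* if one of the following holds:

- $|x_t|\ge a/L$. This happens at most $T/128$ times.
- Step $t-1$ is $x$-young. This happens at most $T/128$ times.
- More than half of the steps $t-\ell_x,\dots,t-1$ are $u$-young. Each young step lies in at most $\ell_x$ such windows, so this happens at most $T/64$ times.

At most $T/32$ steps are therefore bad. At any other step, (11) gives
$$
x_t^2-x_t^1\ge\gamma\ell_xz(1-\beta^{\ell_u})\ge6a/L .
$$
The mean $x_t=(x_t^1+2x_t^2)/3$ lies in $(-a/L,a/L)$, so $x_t^1\le-a/L$ and $x_t^2\ge a/L$. The mean gradient is then $g_t=a/3$. At bad steps, $g_t\ge-a$.

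The mean iterate satisfies $x_t=x_0-\gamma\sum_{s<t}(1-\beta^{t-s})g_s$. Each weight is at most $1-\beta^t$, and by concavity the weights sum to at least $\frac t2(1-\beta^t)$. Hence
$$
\sum_{s<t}(1-\beta^{t-s})g_s\ge(1-\beta^t)\Big(\frac a3\cdot\frac t2-\frac{4a}3\cdot\frac T{32}\Big)=\frac a6(1-\beta^t)\Big(t-\frac T4\Big).
$$
So $x_t\le-a/L$ for all $t\ge T/4$, a contradiction. We conclude that
$$\mathrm{Err}\ge a^2/128\gtrsim\min\{G^2,\ L\Delta,\ \hat\theta_u^2\hat\theta_x^2G^2\}.$$

**Step 5 (preconditioner mismatch).** This step concerns Adam only. Let $\rho_0=\min\{\rho,\lambda,G\}$. Take the two-group losses of Step 4 and replicate them as in Step 1, with
$$n=\lceil9z^2/\rho_0^2\rceil\le18z^2/\rho_0^2.$$
The gradient coordinates are then at most $\rho$. Moreover $\lambda_n\ge3z$ and $z^2/\lambda_n^2\ge\rho_0^2/(18\lambda^2)$. In the scalar run, choose
$$
a=\min\Big\{\sqrt{L\Delta},\ \frac{z^3}{27\lambda_n^2}(1-\beta^{\ell_u})(1-\beta_2^{\ell_v})\Big\}\le\frac z4,\qquad x_0=\frac aL .
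$$

The bounds (10) and (11) still hold. By (10), both second momenta lie in $[0,\lambda_n^2]$, and
$$v_t^1-v_t^2\ge z^2\big(1-\beta_2^{\mathrm{age}_v(t)}\big).$$
On this interval, the derivative of $(1+v/\lambda_n^2)^{-1/2}$ is at most $-1/(6\lambda_n^2)$. Since $|u_t|\le a$, the mean direction satisfies
$$
d_t=P_tu_t-\tfrac29(P_t^2-P_t^1)(u_t^1-u_t^2)
\le a-\frac{2z^3}{27\lambda_n^2}\big(1-\beta^{\mathrm{age}_u(t)}\big)\big(1-\beta_2^{\mathrm{age}_v(t)}\big).
$$
Thus $d_t\le a$ always, and $d_t\le-a$ unless $t$ is $u$-young or $v$-young. There are at most $T/64$ such steps, so
$$x_t\ge x_0+\gamma a\,(t-T/32).$$
It follows that $f'(x_t)=a$ for all $t\ge T/32$. Therefore
$$
\mathrm{Err}\ge a^2/2\gtrsim\min\{L\Delta,\ \hat\theta_u^2\hat\theta_v^2G^2\}. \qquad ∎
$$
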